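\documentclass[1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Aff}{\mathbb{A}}
\newcommand{\LD}{\mathcal{L}}
\newcommand{\Jac}{\mathcal{J}}
\newcommand{\Kov}{\mathcal{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\ff}{\mathbf{f}}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Frac}{Frac}
\DeclareMathOperator{\Aut}{Aut}
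\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\gr}{gr}

\begin{document}
\begin{frontmatter}
\title{Globally identifiable polynomial reparametrizations of ODEs\\ under conditions at infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The parameters of a polynomial ODE model need not be determined uniquely by its inputs and outputs. One then looks for a polynomial model with the same input-output equations and globally identifiable coefficients. For one state, Falkensteiner, Ovchinnikov and Sendra proved that such a model exists if a rational one does. We prove that it exists, without that assumption and for any number of states, whenever the given model is observable and its terms of highest weighted degree are nondegenerate. Nondegeneracy is automatic for one state, is generic for vector fields of degree at least two, and holds for SEIR models with any number of latent stages. For locally observable models with two states, under a weaker condition at infinity, the only obstruction is a conic, and existence is decidable when the constants are algebraic numbers. Examples with two states show that some condition at infinity is necessary.
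\end{abstract}
\end{frontmatter}

\section{Introduction}
An ODE model can produce the same input-output (IO) behavior for several values of its parameters. Even exact data then determine only certain combinations of the parameters. The coefficients of the IO-equations generate the field $\FF$ of IO-identifiable functions~\cite{OPT}, and it is natural to ask for a model with the same IO-equations and with coefficients in $\FF$. Such a model is called an $\FF$-realization, or a globally identifiable reparametrization. If the given model is polynomial, as in mass-action kinetics, one would like the new model to be polynomial too.

Local identifiability can always be achieved by specializing parameters~\cite{OPPS}. Global identifiability can be achieved for linear models, and~\cite{MOS} gives a method that also succeeds on many nonlinear ones. Rational realizations of IO-equations are studied in~\cite{Forsman,PP,FPS}, with complete algorithms in order one. The field of observable functions of a rational model can be computed~\cite{DPR}, but its generators may satisfy algebraic relations, and so they need not be the states of a new model.

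The closest work is that of Falkensteiner, Ovchinnikov and Sendra~\cite{FOS}. For a first-order IO-equation with a polynomial realization, they prove two statements.
\begin{enumerate}
\item[(I)] There is an observable polynomial realization~\cite[Theorem~2]{FOS}.
\item[(II)] If there is an $\FF$-realization, then there is a polynomial $\FF$-realization~\cite[Theorem~3]{FOS}.
\end{enumerate}
They test the existence of an $\FF$-realization by means of a witness variety. In higher order, they propose a procedure that is not guaranteed to succeed.

The main contribution of the present paper is an existence theorem in every order. We call a polynomial model \emph{nondegenerate} if its leading part has no principal balance, in the sense of Painlev\'e analysis, that is invisible in the outputs (Definition~\ref{def:nondeg}). By Theorem~\ref{thm:general}, every observable nondegenerate model becomes a polynomial $\FF$-realization after a polynomial automorphism of the state space. Thus the conclusion of~(II) holds for these models without its hypothesis. For nondegenerate models that are observable only up to a finite symmetry group, (II) holds as stated.

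In low order, a weaker condition is enough. We call it \emph{inextensibility}, and it includes local observability (Definition~\ref{def:inext}). Both conditions are automatic in order one, where Theorem~\ref{thm:low} shows that an observable polynomial $\FF$-realization always exists. For inextensible models with two states, the same theorem proves (I) and~(II) and shows that an observable polynomial $\FF$-realization exists exactly when a certain conic has an $\FF$-point. This is decidable for models over $\overline{\QQ}(\bc)$. Without a condition at infinity, both (I) and~(II) are false in order two. For three or more states, our theorems do not cover models that are degenerate or not observable up to symmetry.

The proofs use several known ideas. Observation algebras come from polynomial realization theory~\cite{Bart}. The link between principal balances, Kovalevskaya exponents and divisors at infinity comes from integrable systems~\cite{Yoshida,AvM,Chiba}. For two states, we use the classification of finite images of the plane~\cite{GS,Miyanishi} and the method behind the triviality of forms of the plane~\cite{Kam}. The new step is to show that the IO-equations of a locally observable nondegenerate model determine its ring of observable polynomials together with the degree function, so that both descend to $\FF$.

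Section~\ref{sec:prel} relates realizations to the observation field and collects facts on valuations and descent. Section~\ref{sec:poly} introduces the two conditions at infinity and proves the descent of the ring (Proposition~\ref{prop:ring}) and the invariance of the degree (Proposition~\ref{prop:degree}). Section~\ref{sec:ident} treats first one and two states and then the general case. It ends with examples, including the SEIR family and the counterexamples to (I) and~(II).

\section{Preliminaries}\label{sec:prel}
Let $\KK$ be a field of characteristic zero with algebraic closure $\Omega$. In applications, $\KK=\CC(\bc)$ for a tuple of parameters $\bc$. A \emph{model} is a system
\[
\Sigma=\begin{cases}\bx'=\ff(\bx,\bu),\\ \by=\mathbf g(\bx,\bu)\end{cases}
\]
with states $\bx=(x_1,\dots,x_d)$, finitely many inputs $\bu$ and outputs $\by$, and rational right-hand sides with coefficients in $\Omega$. It is \emph{polynomial} if $\ff$ and $\mathbf g$ are polynomial in $\bx$ and $\bu$.

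\subsection{IO-equations and identifiability}
The Lie derivative
\[
\LD=\sum_i f_i\,\frac{\partial}{\partial x_i}+\sum_{l,n}u_l^{(n+1)}\frac{\partial}{\partial u_l^{(n)}}
\]
makes $\Omega(\bx)\langle\bu\rangle=\Omega(\bx,\bu,\bu',\dots)$ a differential field. In this field, we identify $\by$ with $\mathbf g$.

\begin{defn}[IO-ideal]
The \emph{IO-ideal} $J_\Sigma$ is the kernel of the map from the ring of differential polynomials $\Omega\{\by,\bu\}$ to $\Omega(\bx)\langle\bu\rangle$. It is \emph{defined over} a subfield $k\subseteq\Omega$ if it is generated by $J_\Sigma\cap k\{\by,\bu\}$. Equivalently, the subfield $k\langle\by,\bu\rangle$ of $\Omega(\bx)\langle\bu\rangle$ is linearly disjoint from $\Omega$ over $k$.
\end{defn}

From now on, $\Sigma$ is a polynomial model over $\KK$, and $\FF\subseteq\KK$ is any field over which $J_\Sigma$ is defined. For $\KK=\CC(\bc)$, the smallest such field containing $\CC$ is the \emph{field of IO-identifiable functions}. As in~\cite{FOS}, global identifiability is meant in this sense. The letter $k$ denotes a field with $\FF\subseteq k\subseteq\Omega$.

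\begin{defn}[Realizations]
A \emph{$k$-realization} is a model with coefficients in $k$, with any number of states, whose IO-ideal is $J_\Sigma$.
\end{defn}

\subsection{Realizations and the observation field}
Set $P=\FF\langle\by,\bu\rangle$ and $E=P\cap\Omega(\bx)$. We call $E$ the \emph{observation field}. The equality $P=E\langle\bu\rangle$ below is a version over $\FF$ of~\cite[Proposition~4.7]{DPR}, and the proof is related to the one given there.

\begin{lemma}\label{lem:field}
The field $E$ is finitely generated over $\FF$ and linearly disjoint from $\Omega$ over $\FF$, and $P=E\langle\bu\rangle$. The same holds for the fields $\tilde P,\tilde E$ of any rational model with IO-ideal $J_\Sigma$, and the canonical isomorphism $P\to\tilde P$ maps $E$ onto $\tilde E$.
\end{lemma}
\begin{proof}
The argument does not use that $\Sigma$ is polynomial. The field $\Omega P$ lies between $\Omega\langle\bu\rangle$ and $\Omega(\bx)\langle\bu\rangle$, so finitely many derivatives of the outputs generate it over $\Omega\langle\bu\rangle$. By linear disjointness, the same elements generate $P$ over $\FF\langle\bu\rangle$.

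Let $\partial_{l,n}=\partial/\partial u_l^{(n)}$. For large $n$, this derivation annihilates the chosen generators. Hence it preserves $P$, and it corresponds to its counterpart on $\tilde P$. Since $[\partial_{l,n+1},\LD]=\partial_{l,n}$, both statements hold for all $n\ge0$. The common kernel of the $\partial_{l,n}$ in $P$ is $E$, so $E$ corresponds to $\tilde E$.

Applying the $\partial_{l,n}$ to a shortest $P$-linear relation between elements of $\Omega(\bx)$ shows that $P$ and $\Omega(\bx)$ are linearly disjoint over $E$. Each $z\in P$ satisfies $qz-p=0$ for some $p,q\in\Omega(\bx)\{\bu\}$ with $q\ne0$. This is a nontrivial linear relation over $\Omega(\bx)$ between elements of $P$, so there is a nontrivial relation of the same shape over $E$. Hence $z\in E\langle\bu\rangle$. Finally, the finitely many elements of $E$ needed to write the generators of $P$ generate $E$.
\end{proof}

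Expand in monomials of the inputs:
\begin{equation}\label{eq:expand}
y_j=\sum_\alpha g_{j\alpha}\bu^\alpha,\qquad \LD z=\sum_\alpha D_\alpha(z)\,\bu^\alpha\quad(z\in\Omega(\bx)).
\end{equation}
The $D_\alpha$ are polynomial vector fields over $\KK$. By Lemma~\ref{lem:field}, they preserve $E$, and $g_{j\alpha}\in E$. The \emph{observation algebra} $A$ is the smallest $\FF$-algebra that contains the $g_{j\alpha}$ and is stable under the $D_\alpha$. Since $\Frac(A)\langle\bu\rangle$ contains $P$, we have $E=\Frac(A)$. Write $E_k=\Frac(E\otimes_\FF k)\subseteq\Omega(\bx)$. The \emph{order} of the IO-equations is the transcendence degree of $E$ over $\FF$.

\begin{defn}[Observability]
A model is \emph{locally observable} if the extension $\Omega(\bx)/E_\Omega$ is finite, \emph{observable up to symmetry} if it is finite and Galois, and \emph{observable} if it is trivial.
\end{defn}

By Lemma~\ref{lem:field}, the last notion agrees with the one in~\cite{FOS}.

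\begin{lemma}\label{lem:real}
\begin{enumerate}
\item A $k$-realization with states $\bz$ gives a $k$-embedding $E_k\to k(\bz)$. It is onto if the realization is observable, and it maps $A$ into $k[\bz]$ if the realization is polynomial.
\item Let a rational function field $k(\bz)$ be a finite extension of $E_k$, and extend the $D_\alpha$ to it. Then $z_i'=\sum_\alpha D_\alpha(z_i)\bu^\alpha$, $y_j=\sum_\alpha g_{j\alpha}\bu^\alpha$ is a $k$-realization. It is observable if $k(\bz)=E_k$, and polynomial if $k[\bz]$ contains $A$ and is stable under the $D_\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part~1 follows from Lemma~\ref{lem:field} and linear disjointness. For a polynomial realization, \eqref{eq:expand} shows that $P\to\tilde P$ also identifies the observation algebras. In part~2, the inclusion $E_k\langle\bu\rangle\subseteq k(\bz)\langle\bu\rangle$ respects the derivations and the outputs. So the two IO-ideals have the same intersection with $k\{\by,\bu\}$, and both are generated by it.
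\end{proof}

\subsection{Valuations and descent of coefficients}
A valuation $v$ of a finitely generated extension $L$ of $\Omega$ is \emph{divisorial} if it is a positive rational multiple of the order of vanishing along a prime divisor of a normal variety with function field $L$. This property is preserved by restriction and extension along finite field extensions. A derivation $D$ has \emph{$v$-order at most $\rho$} if $v(Dz)\ge v(z)-\rho$ for all $z\in L$.

\begin{lemma}\label{lem:order}
Let $v$ be divisorial with uniformizer $\pi$, and let $D$ be an $\Omega$-derivation of $L$.
\begin{enumerate}
\item If $D$ preserves the valuation ring, it has $v$-order at most $v(\pi)$, and at most $0$ if moreover $D\pi$ is not a unit. In any case, $D$ has finite $v$-order.
\item A bound on the $v$-order remains valid for any extension of $v$ to a finite extension of $L$.
\end{enumerate}
\end{lemma}
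\begin{proof}
For $z=\varepsilon\pi^n$ with $\varepsilon$ a unit, we have $Dz/z=D\varepsilon/\varepsilon+nD\pi/\pi$. This gives the two bounds, for any discrete valuation. The ring of $v$ is a localization of a finitely generated $\Omega$-algebra, so it is preserved by some $\pi^mD$. This proves part~1.

For part~2, extend $D$ to the completion by continuity. A finite extension of the completion consists of an unramified step and a step $\theta^n=\pi_1$, where $\pi_1$ is a uniformizer. In each step, there is a generator $\theta$ such that $v(\sum a_i\theta^i)=\min v(a_i\theta^i)$ for sums over $i$ less than the degree. It suffices to check that $v(D\theta)\ge v(\theta)-\rho$. In the first step, $\theta$ is a unit whose minimal polynomial has separable reduction, and we differentiate its equation. In the second, $D\theta/\theta=D\pi_1/(n\pi_1)$.
\end{proof}

The fixed field of $\Aut(\Omega/k)$ is $k$. We use the following standard consequence: if $V$ is a $k$-vector space, every $\Aut(\Omega/k)$-stable $\Omega$-subspace of $V\otimes_k\Omega$ is spanned by its intersection with $V$.

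\begin{lemma}\label{lem:filtered}
Let $R$ be a $k$-algebra such that $R\otimes_k\Omega$ is a polynomial ring with positive weights $w_1,\dots,w_d$. If $\Aut(\Omega/k)$ preserves the weighted degree, then $R$ is a polynomial ring $k[z_1,\dots,z_d]$ with $\deg z_i=w_i$.
\end{lemma}
\begin{proof}
The space of elements of degree at most $n$ is spanned by its intersection with $R$. Hence the associated graded ring $\gr R$ becomes the weighted polynomial ring over $\Omega$. A minimal system of homogeneous generators of $\gr R$ therefore has degrees $w_1,\dots,w_d$. Lifts of these generators generate $R$, and they are algebraically independent because $\dim R=d$.
\end{proof}

\section{Polynomial realizations at infinity}\label{sec:poly}
In this section, we find conditions under which the polynomial structure of the state space can be recovered from the IO-equations. Set $B=\Omega[\bx]$ and $\Gamma=\Aut(\Omega/\FF)$. The group $\Gamma$ acts on $E_\Omega$, fixes $E$, and commutes with the $D_\alpha$.

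\subsection{Inextensible models}
\begin{defn}\label{def:inext}
A divisorial valuation of $E_\Omega$ is \emph{regular} if its ring contains $A$ and is stable under all $D_\alpha$. The model $\Sigma$ is \emph{inextensible} if it is locally observable and every extension $v$ of a regular valuation to $\Omega(\bx)$ satisfies $v(x_i)\ge0$ for all $i$.
\end{defn}

For an observable model, this says that no divisor can be added at infinity along which the vector fields and the outputs stay regular.

\begin{example}\label{ex:finite}
If $B$ is integral over $\Omega A$, then $\Sigma$ is inextensible. In other words, it suffices that the parametrization by the coefficients of the Lie derivatives is a finite map. This is the case for every polynomial model with one state whose output depends on that state.
\end{example}

\begin{proposition}\label{prop:ring}
Let $\Sigma$ be inextensible. There is a finitely generated $\FF$-algebra $N$, stable under the $D_\alpha$, such that
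\[
A\subseteq N\subseteq E\cap\KK[\bx],\qquad N\otimes_\FF\Omega=B\cap E_\Omega .
\]
The latter ring is normal, and $B$ is finite over it.
\end{proposition}
\begin{proof}
Let $N'\subseteq E_\Omega$ be the intersection of the rings of all regular valuations. It contains $\Omega A$, is integrally closed in $E_\Omega$, and is stable under $\Gamma$ and the $D_\alpha$. For each irreducible $p\in B$, the restriction of $\ord_p$ is regular. Hence $N'\subseteq B$.

Let $b\in B$. By inextensibility, $b$ lies in every extension of a regular valuation ring, so it is integral over that ring. Thus the minimal polynomial of $b$ over $E_\Omega$ has coefficients in $N'$. It follows that $B$ is finite over $N'$ and that $N'=B\cap E_\Omega$. By the Artin--Tate lemma, $N'$ is finitely generated over $\Omega$.

Choose a smooth affine $\FF$-variety $U$ with function field $E$. The poles of the elements of $N'$ on $U_\Omega$ form a finite $\Gamma$-stable union of divisors, which is therefore defined over $\FF$. After shrinking $U$, the ring $N'$ is a $\Gamma$-stable subspace of $\FF[U]\otimes_\FF\Omega$. So $N=N'\cap\FF[U]$ satisfies $N\otimes_\FF\Omega=N'$ and is finitely generated. It equals $N'\cap E$, which gives the remaining claims because $E\subseteq\KK(\bx)$.
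\end{proof}

For an inextensible model, we write $X=\Spec N$ and $N_k=N\otimes_\FF k$.

\subsection{Technical preparation: balances}
Choose positive integer weights $w_i$ for the $x_i$, and let $\deg$ be the weighted degree. Choose an $\FF$-linear combination $D$ of the $D_\alpha$, for instance the vector field at $\bu=0$, and an integer $e\ge1$ with $\deg Dx_i\le w_i+e$ for all $i$. Let $\bar f_i$ be the part of $Dx_i$ of degree $w_i+e$, which may be zero, and put $W=\operatorname{diag}(w_1,\dots,w_d)$.

A \emph{balance} is a point $\xi\in\Omega^d\setminus\{0\}$ with $\bar\ff(\xi)=-\mu W\xi$ for some $\mu\in\Omega$. We allow $\mu=0$. Its \emph{Kovalevskaya matrix} is
\[
\Kov=\Jac(\bar\ff)(\xi)+\mu W,
\]
where $\Jac$ denotes the Jacobian matrix. By Euler's identity, $W\xi$ is an eigenvector of $\Kov$ with eigenvalue $-e\mu$.

\begin{defn}\label{def:nondeg}
A balance is \emph{principal} if the other $d-1$ eigenvalues of $\Kov$ lie in $\mu\,\QQ_{\ge0}$. For $\mu=0$, this means that $\Kov$ is nilpotent. A point is \emph{hidden} if it is a zero of the leading form of every element of $A$ of positive degree. The model is \emph{nondegenerate} if, for some choice of the weights, $D$ and $e$, it has no hidden principal balance.
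\end{defn}

For a nondegenerate model, we fix such a choice. There is then no hidden principal balance with $\mu\in\QQ$ over an extension field of $\Omega$ either. Indeed, once $\mu$ and the eigenvalues are fixed, the conditions are polynomial equations over $\Omega$ together with $\xi\ne0$, and the Nullstellensatz applies.

\begin{example}\label{ex:generic}
If $d=1$ and the output depends on the state, no nonzero point is hidden, so the model is nondegenerate. For arbitrary $d$, let $\ff(\bx,0)$ have total degree $m\ge2$, and let $g_1(\bx,0)$ be nonconstant with leading form $\bar g$. Take $w_i=1$ and $e=m-1$. The model is nondegenerate if
\[
\bar\ff(\xi)\in\Omega\,\xi\ \text{ and }\ \bar g(\xi)=0\quad\Longrightarrow\quad\xi=0 .
\]
This is a nonlinear analogue of the Hautus test. By projective elimination, it is a Zariski open condition on the leading coefficients. It holds for $\bar f_i=x_i^m$ and a general $\bar g$, since this $\bar\ff$ has finitely many eigendirections. So nondegeneracy is generic, and it does not restrict the lower-order terms.
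\end{example}

Let $v$ be a divisorial valuation of $\Omega(\bx)$, and suppose that
\[
\lambda=\lambda(v):=\max_i\bigl(-v(x_i)/w_i\bigr)>0 .
\]
Extend $v$ to a field containing an element $\theta$ of value $\lambda$. The residue $\xi$ of the vector $(\theta^{w_i}x_i)_i$ is nonzero, and we call it a \emph{leading point} of $v$. If $p\in B$ has degree at most $n$ and $p_n$ is its part of degree $n$, then
\begin{equation}\label{eq:lead}
v(p)\ge-\lambda n,\quad\text{with equality if and only if }p_n(\xi)\ne0 .
\end{equation}

\begin{lemma}\label{lem:nilp}
If $\lambda>0$ and $D$ has $v$-order at most $\rho<\lambda e$, then $\xi$ is a principal balance with $\mu=0$.
\end{lemma}
\begin{proof}
We have $v(Dx_i)\ge-\lambda w_i-\rho>-\lambda(w_i+e)$, so $\bar\ff(\xi)=0$ by~\eqref{eq:lead}. By Lemma~\ref{lem:order}, the derivations $\partial_j=\partial/\partial x_j$ have $v$-order at most some constant $\gamma$. For large $n$,
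\[
v(\partial_jD^nx_i)\ge-\lambda w_i-n\rho-\gamma>-\lambda(ne+w_i-w_j).
\]
Let $\bar D=\sum\bar f_i\partial_i$. The polynomial $\partial_jD^nx_i$ has degree at most $ne+w_i-w_j$, and its part of that degree is $\partial_j\bar D^nx_i$. By~\eqref{eq:lead}, this part vanishes at $\xi$. Since $\bar\ff(\xi)=0$, its value at $\xi$ is the $(i,j)$ entry of $\Jac(\bar\ff)(\xi)^n$. So $\Jac(\bar\ff)(\xi)$ is nilpotent.
\end{proof}

\subsection{Technical results: nondegenerate models}
\begin{proposition}\label{prop:inext}
A locally observable nondegenerate model is inextensible.
\end{proposition}
\begin{proof}
Let $v$ extend a regular valuation, scaled so that $v(E_\Omega^*)=\ZZ$. Let $O\subset E_\Omega$ be the ring of the regular valuation, $\pi$ a uniformizer, and $\kappa$ the residue field. Suppose that $\lambda=\lambda(v)>0$. Since $v\ge0$ on $A$, every leading point of $v$ is hidden by~\eqref{eq:lead}. We obtain a contradiction by showing that one of them is a principal balance.

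By Lemma~\ref{lem:order}, $D$ has $v$-order at most $1$ on $\Omega(\bx)$, and at most $0$ if $D\pi$ is not a unit. So Lemma~\ref{lem:nilp} applies unless $D\pi$ is a unit and $\lambda e\le1$. Assume that we are in this remaining case. The Taylor homomorphism
\[
O\to\kappa[[t]],\qquad z\mapsto\sum_{n\ge0}\bigl(D^nz\bmod\pi\bigr)\frac{t^n}{n!},
\]
is $\Omega$-linear, sends units to units and $\pi$ to a series of order one, and turns $D$ into $d/dt$. It extends to an embedding of $\Omega(\bx)$ into the algebraically closed field of Puiseux series over $\overline\kappa$. The extensions of a valuation to a normal extension are conjugate, so the embedding can be chosen to induce $v$. It still turns $D$ into $d/dt$.

With $\theta=t^\lambda$, and with dots for terms of positive order, we have $x_i=t^{-\lambda w_i}(\xi_i+\cdots)$. The equation $dx_i/dt=Dx_i$ reads
\[
t^{-1}(-\lambda w_i\xi_i+\cdots)=t^{-\lambda e}(\bar f_i(\xi)+\cdots).
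\]
Since $\xi\ne0$, this forces $\lambda e=1$ and $\bar\ff(\xi)=-\lambda W\xi$. So $\xi$ is a balance with $\mu=\lambda=1/e$.

The $\Omega$-derivations $\delta$ of $\overline\kappa$ form a $\overline\kappa$-space of dimension $d-1$. They act on Puiseux series coefficientwise and commute with $d/dt$. Hence $\delta\bx$ solves the variational equation of $D$ along $\bx(t)$. The vector $\eta_\delta=(t^{\lambda w_i}\delta x_i)_i$ has order at least zero, and $\lambda e=1$ gives
\begin{equation}\label{eq:var}
t\,\frac{d\eta_\delta}{dt}=(\Kov+\cdots)\,\eta_\delta .
\end{equation}
If $\eta_\delta=0$, then $\delta$ annihilates the image of $\Omega(\bx)$. It then annihilates the constant terms of the series coming from $O$, that is, all of $\kappa$, and so $\delta=0$. Thus the $\eta_\delta$ form a space of dimension $d-1$.

Choose a basis of this space in which the elements of any given order have linearly independent leading coefficients. By~\eqref{eq:var}, the leading coefficient of an element of order $r$ is an eigenvector of $\Kov$ with eigenvalue $r\in\QQ_{\ge0}$. So $\Kov$ has $d-1$ independent eigenvectors with eigenvalues in $\QQ_{\ge0}=\mu\,\QQ_{\ge0}$, in addition to the eigenvalue $-e\mu=-1$. Hence $\xi$ is principal.
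\end{proof}

\begin{proposition}\label{prop:degree}
Let $\Sigma$ be locally observable and nondegenerate, and let $B'$ be a ring with $N_\Omega\subseteq B'\subseteq B$. Let $\tau$ be a ring automorphism of $B'$ that fixes $N$ pointwise and satisfies $\tau(\Omega)=\Omega$. Then $\deg\tau(b)=\deg b$ for all $b\in B'$.
\end{proposition}
\begin{proof}
The valuation $-\deg$ is divisorial, and $D$ has order at most $e$ with respect to it. Let $v$ be an extension to $\Omega(\bx)$ of the divisorial valuation $-\deg\circ\,\tau$ of $\Frac(B')$. On $E_\Omega$, the map $\tau$ acts as an element of $\Gamma$, so it commutes with $D$. Hence $D$ has $v$-order at most $e$ on $E_\Omega$, and by Lemma~\ref{lem:order} also on $\Omega(\bx)$. Moreover, $v(p)=-\deg p$ for $p\in A$.

If $\lambda(v)>1$, a leading point of $v$ is hidden by~\eqref{eq:lead} and is a principal balance by Lemma~\ref{lem:nilp}. This is impossible, so $v(x_i)\ge-w_i$ for all $i$. Therefore $v(b)\ge-\deg b$, that is, $\deg\tau(b)\le\deg b$, for $b\in B'$. The same argument applies to $\tau^{-1}$.
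\end{proof}

\section{Realizations with identifiable parameters}\label{sec:ident}
We now construct realizations from the variety $X$. For at most two states, its geometry is sufficient. In general, we also use the degree function.

\subsection{Preparation step: the affine plane}
We use the theorem of Gurjar--Shastri~\cite{GS} and Miyanishi~\cite{Miyanishi}: \emph{if a normal complex affine surface is the image of $\CC^2$ under a finite morphism, then it is isomorphic to $\CC^2/G$ for a finite group $G\subset\mathrm{GL}_2(\CC)$ without pseudo-reflections.} By the Lefschetz principle, this holds over any algebraically closed field of characteristic zero, and the finite morphism may be defined over a larger field.

We also need a semilinear form of the linearization of finite groups acting on the plane, cf.~\cite{Kam}.

\begin{lemma}\label{lem:plane}
Let $S$ be a polynomial ring in two variables over a field $L$ of characteristic zero. Let $H$ be a group of ring automorphisms of $S$ all of whose orbits are finite. Then there are coordinates $s_1,s_2$ of $S$ such that $Ls_1+Ls_2$ is $H$-stable.
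\end{lemma}
\begin{proof}
The group $H$ preserves $L$, so it acts semilinearly. If $V'\subseteq V$ are finite-dimensional $H$-stable subspaces, a projection $V\to V'$ has finitely many $H$-conjugates. The kernel of their average is an $H$-stable complement of $V'$.

Consider the graph whose vertices are the $L$-spaces $\langle1,p,q\rangle$ and $\langle1,p\rangle$, for all coordinate systems $(p,q)$, and whose edges are the inclusions. By the Jung--van der Kulk theorem~\cite{vdK}, $\Aut_L(S)$ is the amalgamated product of the affine and triangular groups. Equivalently, this graph is a tree~\cite{Serre}. The group $H$ acts on it with finite orbits and preserves the two types of vertices, so it fixes a vertex.

If it fixes $\langle1,p,q\rangle$, take a stable complement of $L$ in this space. If it fixes $\langle1,p\rangle$, we may similarly assume that $Lp$ is stable. The finitely many images of $q$ lie in $Lq+V'$, where $V'=\langle1,p,\dots,p^n\rangle$ for some $n$. A stable complement of $V'$ in $Lq+V'$ is spanned by an element $q+h(p)$. Take $s_1=p$ and $s_2=q+h(p)$.
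\end{proof}

\subsection{Globally identifiable reparametrization: one and two states}
\begin{theorem}\label{thm:low}
Let $\Sigma$ be an inextensible polynomial model with $d\in\{1,2\}$ states.
\begin{enumerate}
\item If $d=1$, or if $\Sigma$ is observable, there is an observable polynomial $\FF$-realization.
\item If $d=2$, then $E=\FF(C)(t)$ for a smooth projective conic $C$ over $\FF$ and a transcendental element $t$. For any such $C$ and any field $\FF\subseteq k\subseteq\Omega$, the following are equivalent:
\begin{enumerate}
\item there is a $k$-realization;
\item $C$ has a $k$-point;
\item there is an observable polynomial $k$-realization.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
If $N$ is a polynomial ring over $\FF$, Lemma~\ref{lem:real} gives an observable polynomial $\FF$-realization.

For $d=1$, we argue as for polynomial curves~\cite{SV}. The normal curve $X_\Omega$ is a finite image of $\Aff^1$. So the smooth completion of $X$ has genus zero and exactly one geometric point at infinity. This point is rational, and hence $X\cong\Aff^1_\FF$.

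Let $d=2$. Then $N_{\overline\FF}=S^G$, where $S$ is a polynomial ring in two variables over $\overline\FF$ and $G$ acts freely outside the origin. The preimage in $\Spec S$ of the smooth locus of $X$ is simply connected. So $\Frac(S)$ is the maximal extension of $E$ unramified over that locus, and it is Galois over $E$. Its Galois group $H$ acts with finite orbits on $S$, which is the integral closure of $N$, and $S^H=N$.

Choose coordinates $s_1,s_2$ as in Lemma~\ref{lem:plane}. The total degree in $s_1,s_2$ defines an $H$-stable grading of $S$, and hence a grading of $N$. The group $G\subseteq H$ is linear in these coordinates. It contains no pseudo-reflection, because no nontrivial element fixes a curve pointwise.

If $G$ is trivial, $N$ is the polynomial ring on a basis of its part of degree one. This is the case if $\Sigma$ is observable, since then $X_\Omega=\Aff^2$ is smooth. Part~1 follows.

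Let $E_0\subset E$ be the field of homogeneous fractions of degree zero, and let $t\in E$ be a homogeneous fraction of least positive degree. Then $E=E_0(t)$ and $N\subseteq E_0[t]$. Since $\overline\FF E_0\subseteq\overline\FF(s_1/s_2)$, the field $E_0$ has genus zero, so it is the function field of a smooth conic.

For any conic with $E=\FF(C)(t)$, conditions (a) and~(b) are equivalent by Lemma~\ref{lem:real}. Indeed, an embedding $k(C)\subseteq k(\bz)$ gives $k$-points of $C$, and a $k$-point makes $E_k$ a rational function field. Clearly (c) implies~(a). It remains to deduce (c) from~(b) for the conic with function field $E_0$, and we may assume that $G$ is nontrivial.

By~(b), $kE_0=k(s)$ for some $s$. We use the description of a normal graded ring by its homogeneous divisors, as in~\cite{Dem}. Each monic irreducible $\pi\in k[s]$ is a point of $\Proj N_k\cong\mathbb P^1_k$, and so gives a homogeneous prime of height one in $N_k$. Its normalized valuation has the form
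\[
v_\pi(at^j)=n_\pi\ord_\pi(a)-j\,m_\pi\qquad(a\in k(s)),
\]
with integers $n_\pi\ge1$ and $m_\pi$, where $m_\pi=0$ for almost all $\pi$. After multiplying $t$ by $\prod_\pi\pi^{\lfloor m_\pi/n_\pi\rfloor}$, we have $0\le m_\pi<n_\pi$ for all $\pi$. If $j\ge0$ and $v_\pi(at^j)\ge0$ for all $\pi$, then $a\in k[s]$. In particular, $A\subseteq N_k\subseteq k[s,t]$.

We claim that $k[s,t]$ is stable under each $D_\alpha$. The map $\Spec S\to X_{\overline\FF}$ is \'etale outside the origin, so $D_\alpha$ lifts to a $G$-invariant derivation of $S$. Its value at the origin is a $G$-invariant vector. This vector is zero, because $G$ is nontrivial and has no pseudo-reflections. Hence $D_\alpha$ is a finite sum of homogeneous derivations $\Delta$ of $N_k$ of nonnegative degree. For each of them,
\[
\Delta s=at^j,\qquad\Delta t=bt^{j+1},\qquad a,b\in k(s),\quad j\ge0,
\]
and $\Delta$ preserves the ring of every $v_\pi$. Since $v_\pi(s)\ge0$, we get $v_\pi(at^j)\ge0$, so $a\in k[s]$. If $m_\pi=0$, then $v_\pi(t)=0$, and so $\ord_\pi b\ge0$. If $m_\pi\ge1$, then $n_\pi\ge2$, and the bound $v_\pi(\Delta t/t)\ge-1$ from the proof of Lemma~\ref{lem:order} gives
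\[
n_\pi\ord_\pi b\ge j\,m_\pi-1\ge-1 .
\]
Again $\ord_\pi b\ge0$. Thus $b\in k[s]$, which proves the claim. As $E_k=k(s,t)$, Lemma~\ref{lem:real} gives~(c).
\end{proof}

By Example~\ref{ex:finite}, part~1 contains (I) and~(II) and removes the hypothesis of~(II). Part~2 with $k=\Omega$ and $k=\FF$ gives (I) and~(II) for inextensible models with two states.

To make part~2 effective, let $\KK=\overline\QQ(\bc)$, and let $\FF\supseteq\overline\QQ$ be given by generators. The next lemma uses the topological view of conic bundles from~\cite{AM}.

\begin{lemma}\label{lem:conic}
For such a field $\FF$, it is decidable whether a smooth conic $C$ over $\FF$ has an $\FF$-point.
\end{lemma}
\begin{proof}
By effective resolution of singularities, compute a morphism $Y\to T$ of smooth projective $\overline\QQ$-varieties with generic fiber $C$. Choose a closed fiber $Y_0\cong\mathbb P^1$ along which the morphism is smooth. Since $\FF\subseteq\overline\QQ(\bc)$, the base $T$ is unirational. A fibration with rationally connected base and general fiber has a rationally connected total space~\cite{GHS}. So $H^2(Y,\mathcal O_Y)=0$, and every class in $H^2(Y(\CC),\ZZ)$ is the class of a divisor, which can be chosen over $\overline\QQ$.

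The conic has an $\FF$-point if and only if it has a divisor of degree one. This now holds if and only if the restriction $H^2(Y(\CC),\ZZ)\to H^2(Y_0(\CC),\ZZ)$ is onto. That map can be computed from a semialgebraic triangulation of the pair~\cite[Chapter~5]{BPR}.
\end{proof}

\begin{algorithm}[H]
\caption{IdentifiablePolynomialRealization SecondOrder}\label{alg}
\begin{algorithmic}[1]
\REQUIRE An inextensible polynomial model with two states over $\overline\QQ(\bc)$.
\ENSURE An observable polynomial realization over the field $\FF$ of IO-identifiable functions, or the answer that there is no $\FF$-realization, polynomial or not.
\STATE Compute $\FF$ from the IO-equations~\cite{OPT}. Compute $E$ by adjoining to $\FF$ the $g_{j\alpha}$ and their iterated images under the $D_\alpha$ until the field is stable.
\STATE Enumerate $a,b\in\FF^*$ and $p,q,t\in E$ until $ap^2+bq^2=1$ and $E=\FF(p,q,t)$.
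\STATE Apply Lemma~\ref{lem:conic} to the conic $aZ_1^2+bZ_2^2=Z_0^2$. If it has no $\FF$-point, return that there is no $\FF$-realization.
\STATE Enumerate pairs $\bz\in E^2$ and polynomial expressions over $\FF$ until $E=\FF(\bz)$ and all $g_{j\alpha}$ and $D_\alpha z_i$ are expressed in $\FF[\bz]$. Return the model of Lemma~\ref{lem:real}.
\end{algorithmic}
\end{algorithm}

Membership in a subfield of a rational function field is decidable~\cite{MQS}. The two searches terminate, and the answer is correct, by Theorem~\ref{thm:low}. We make no claim about the efficiency of Algorithm~\ref{alg}.

\subsection{Globally identifiable reparametrization: any number of states}
\subsubsection{Main theorem}
\begin{theorem}\label{thm:general}
Let $\Sigma$ be a nondegenerate polynomial model with $d$ states.
\begin{enumerate}
\item If $\Sigma$ is observable, there are $z_1,\dots,z_d$ with $\KK[\bz]=\KK[\bx]$ and $\deg z_i=w_i$ such that $\Sigma$, written in the states $\bz$, is an observable polynomial $\FF$-realization. If all weights are equal, the change of states is affine.
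\item If $\Sigma$ is observable up to symmetry and has a $k$-realization, where $\FF\subseteq k\subseteq\Omega$, then it has a polynomial $k$-realization with $d$ states.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts, $\Sigma$ is inextensible by Proposition~\ref{prop:inext}, so $N$ is defined.

In part~1, $N\otimes_\FF\Omega=B$. By Proposition~\ref{prop:degree}, the resulting action of $\Gamma$ on $B$ preserves the degree. Lemma~\ref{lem:filtered} gives $N=\FF[\bz]$ with $\deg z_i=w_i$. Since $z_i\in\KK[\bx]$ and $\Omega[\bz]=\Omega[\bx]$, we have $\KK[\bz]=\KK[\bx]$. Now apply Lemma~\ref{lem:real}.

In part~2, let $G$ be the Galois group of $\Omega(\bx)/E_\Omega$. It acts on $B$, the integral closure of $N_\Omega$, with $B^G=N_\Omega$, and it commutes with the $D_\alpha$. It preserves the degree by Proposition~\ref{prop:degree}. For $n\ge1$, choose a $G$-stable complement of
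\[
B_{\le n-1}+\sum_{0<i<n}B_{\le i}\,B_{\le n-i}
\]
in the space $B_{\le n}$ of polynomials of degree at most $n$. Bases of these complements form coordinates with the same weights and the same degree function, in which $G$ acts linearly.

Let $G_0\subseteq G$ be the subgroup generated by the pseudo-reflections. By the Chevalley--Shephard--Todd theorem~\cite{Chev}, $B_0=B^{G_0}$ is a polynomial ring in $d$ generators. They can be chosen weighted homogeneous, so $\deg$ restricts to a weighted degree on $B_0$. The $D_\alpha$ preserve $B_0$.

The inertia group in $G$ of any prime divisor of $\Spec B$ lies in $G_0$. So $\Spec B_0\to X_\Omega$ is unramified in codimension one. Let $U$ be the smooth locus of $X_k$. By purity of the branch locus~\cite{SGA1}, the map is \'etale over $U_\Omega$. The preimage of $U_\Omega$ is the complement of a closed set of codimension at least two in an affine space, so it is simply connected. It is therefore the universal cover of $U_\Omega$.

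We now descend this cover, as is done for forms of quotient singularities, cf.~\cite{BV}. By Lemma~\ref{lem:real}, $U$ is unirational over $k$, so it has a $k$-point. This point splits the exact sequence of \'etale fundamental groups~\cite{SGA1}
\[
1\to\pi_1(U_{\overline k})\to\pi_1(U)\to\operatorname{Gal}(\overline k/k)\to1 .
\]
The kernel $\pi_1(U_{\overline k})=\pi_1(U_\Omega)$ is finite, so the image of the splitting is an open subgroup. It defines a finite \'etale cover $\tilde U\to U$ over $k$ that becomes the universal cover over $\Omega$. Let $R$ be the integral closure of $N_k$ in $k(\tilde U)$. Then $R\otimes_k\Omega\cong B_0$ as $N_\Omega$-algebras.

The resulting action of $\Aut(\Omega/k)$ on $B_0$ fixes $N$, so it preserves the degree by Proposition~\ref{prop:degree}. By Lemma~\ref{lem:filtered}, $R=k[z_1,\dots,z_d]$. The $D_\alpha$ preserve $\Frac(R)$, which is finite over $E_k$, and hence they preserve $R=B_0\cap\Frac(R)$. Since $A\subseteq R$, Lemma~\ref{lem:real} gives the polynomial $k$-realization.
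\end{proof}

\begin{remark}
An inextensible model is observable up to symmetry if no hypersurface is invariant under all $D_\alpha$. Indeed, suppose that an irreducible $p\in B$ has ramification index $n\ge2$ over $N_\Omega$. Write a uniformizer of the restricted valuation as $\pi=\varepsilon p^n$. Then $\ord_p(D_\alpha\pi)$ is at least $n-1$, and is a multiple of $n$ if finite. So it is at least $n$, which forces $p\mid D_\alpha p$. Without such $p$, the map $\Spec B\to X_\Omega$ is unramified in codimension one. As above, it gives the universal cover of the smooth locus, which is Galois.
\end{remark}

\subsubsection{Examples}
The first example applies Theorem~\ref{thm:general} to a family of unbounded order. The other three show why our hypotheses cannot simply be omitted.

\begin{example}[SEIR model with $n$ latent stages]
Let $a\in\KK$ and $b,\nu_1,\dots,\nu_n\in\KK^*$ be arbitrary, and consider
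\[
\begin{cases}
S'=-bSI,\\
L_1'=bSI-\nu_1L_1,\\
L_j'=\nu_{j-1}L_{j-1}-\nu_jL_j\quad(2\le j\le n),\\
I'=\nu_nL_n-aI,\\
y=I.
\end{cases}
\]
The model is observable, since one can solve successively for $L_n,\dots,L_1,S$. Give $I,L_j,S$ the weights $1,\,n+2-j,\,n+1$, and let $e=1$. Then
\[
\bar\ff=(-bSI,\ bSI,\ \nu_1L_1,\dots,\nu_nL_n).
\]
A hidden balance has $I=0$. The balance equations then give $L_n=\dots=L_1=0$, so $S\ne0$ and $\mu=0$. The characteristic polynomial of $\Kov$ is $T(T^{n+1}-bS\nu_1\cdots\nu_n)$, so the balance is not principal. By Theorem~\ref{thm:general}, a polynomial automorphism makes the model globally identifiable, however the rates depend on the parameters. For $n=1$ and independent rates, such a change of states was found by computation in~\cite{FOS}.
\end{example}

In the next two examples, $\KK=\CC(c_1,c_2)$, $a=c_1^2$ and $b=c_2^2$. We use the classical fact that
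\[
Q(p,q,r)=p^2-q^2/a-r^2/b
\]
has no nontrivial zero over $\CC(a,b)$.

\begin{example}[The conic can be an obstruction]
Consider
\[
x_1'=(1+c_1)x_1,\qquad x_2'=(1-c_1)x_2,\qquad y=x_1^2+x_2^2+2c_2x_1x_2 .
\]
With $p=x_1^2+x_2^2$, $q=c_1(x_1^2-x_2^2)$ and $r=2c_2x_1x_2$, we have
\[
p'=2p+2q,\qquad q'=2q+2ap,\qquad r'=2r,\qquad y=p+r .
\]
The relations between $p,q,r$ over $\Omega$ are generated by $Q$. So $\CC(a,b)[p,q,r]$ is linearly disjoint from $\Omega$ over $\CC(a,b)$, and we may take $\FF=\CC(a,b)$. Since $y'-2y=2q$, we get $A=\FF[p,q,r]$.

No nonzero point is hidden, and $E_\Omega$ is the fixed field of $\bx\mapsto-\bx$. So the model is nondegenerate and observable up to symmetry. Its conic is $Q=0$, and hence it has no $\FF$-realization. Thus observability cannot be dropped from part~1 of either theorem for $d=2$.
\end{example}

\begin{example}[Statement (II) fails in order two]\label{ex:II}
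Consider
\[
\begin{cases}
x_1'=c_1x_1+c_2(1+x_1x_2)\,u,\\
x_2'=-c_1x_2+\tfrac12c_2(1-x_2^2)\,u,\\
y=\tfrac12(x_1+2x_2+x_1x_2^2).
\end{cases}
\]
With $p=y$, $q=\tfrac12c_1(x_1-2x_2-x_1x_2^2)$ and $r=c_2(1+x_1x_2)$, we have
\[
p'=q+ru,\qquad q'=ap,\qquad r'=bpu,\qquad Q(p,q,r)=-1 .
\]
The model is observable, since $x_1=p+q/c_1$ and $x_2=(r/c_2-1)/x_1$. As in the previous example, $J_\Sigma$ is defined over $\CC(a,b)$. Conversely, for any choice of $\FF$, the elements $a=D_0(q)/p$ and $b=D_1(r)/p$ lie in $E\cap\Omega=\FF$. So the field of IO-identifiable functions is $\FF=\CC(a,b)$, and $A=\FF[p,q,r]$.

The smooth quadric $Q=-1$ has the $\FF$-point $(\sqrt{-1},0,0)$, so $E$ is a rational function field. Hence there is an observable $\FF$-realization. By Lemma~\ref{lem:real}, a polynomial $\FF$-realization would give polynomials $p,q,r\in\FF[\bz]$, not all constant, with $Q(p,q,r)=-1$. Their parts of the highest occurring degree would be a nontrivial zero of $Q$ over $\FF(\bz)$, and specializing $\bz$ would give one over $\FF$. So there is no polynomial $\FF$-realization, with any number of states.
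\end{example}

\begin{example}[Statement (I) fails in order two]
In Example~\ref{ex:II}, set $c_1=c_2=1$ and $\FF=\KK=\CC$, and replace the output by $y=p^2$. Applying $D_0$ and $D_1$ shows that $A$ is generated by the quadratic monomials in $p,q,r$. So $E$ is fixed by the involution $(p,q,r)\mapsto(-p,-q,-r)$ of the quadric, and $p\notin E$.

An observable polynomial realization would give $A\subseteq\CC[z_1,z_2]\subset E$. In this polynomial ring, $p^2,q^2,r^2$ have no common prime factor, because $q^2+r^2-p^2=1$. The products $p^2q^2=(pq)^2$ and $p^2r^2=(pr)^2$ are squares. Hence every prime factor of $p^2$ has even multiplicity, so $p^2$ is a square in $\CC[z_1,z_2]$. This contradicts $p\notin E$.
\end{example}

\end{document}
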